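# Sign Reversal in Copula-based Score Tests for Bivariate and Clustered Data under General Interval Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Copula-based score tests are used to find alleles that hasten the progression of bilateral diseases. We ask whether such a test can declare an allele protective although it never delays progression in either eye of any patient. We work under local alternatives, with a correct and consistently fitted null model, and with the genotype independent of the visit times and other covariates. For the two-parameter Archimedean copula with Box–Cox or logarithmic transformation margins, we determine exactly when this reversal can occur. It is excluded only for a logarithmic transformation with parameter $r=1/\kappa$, together with $\alpha\le 1/2$ or $\alpha=1$. In every other case two suitably placed visits are enough. For the Clayton copula with proportional hazards margins, Kendall's $\tau\ge0.4$ and frequent visits over a long follow-up, it occurs even when both marginal regression models are exactly correct. We then allow any completely monotone generator and any smooth transformation. Apart from independence, the models free of reversal at all cluster sizes are exactly the proportional hazards frailty models whose log-frailty has a log-concave density. For a fixed visit design, an isotonic version of the score test removes the reversal with the least possible loss of local power.

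*Key words:* Bivariate; Copula; Frailty; Interval-censored; Score test; Stochastic order.

## 1. Introduction

Studies of bilateral diseases record two correlated event times for each subject, usually only up to the interval between two clinic visits. A genetic analysis of such data reports whether a variant is associated with progression and, if so, which allele is the harmful one. Type-I error and power describe the reliability of the first conclusion. This paper concerns the second.

Our starting point is the analysis of Age-related Macular Degeneration (AMD) by Sun and Ding (2021). They joined semiparametric transformation margins by a two-parameter Archimedean copula and scanned the genome with a score test. In their simulations this test was clearly more powerful than a marginal test. Both eyes share one genotype, so the copula test must be reading genetic information from the joint pattern of the two event times. This raises the question of whether it always reads that pattern in the right direction: does earlier progression of an eye always count as evidence of higher risk?

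There are three common approaches to such data. Marginal models analyze the eyes separately and correct the variance (Goggins and Finkelstein, 2000). Frailty models specify the regression conditionally on a shared random effect (Zeng, Gao and Lin, 2017; Zhou, Hu and Sun, 2017). Copula models specify it marginally and add a dependence function (Glidden and Self, 1999; Sun and others, 2019). A shared proportional hazards (PH) frailty generates an Archimedean copula (Oakes, 1989), and a positive stable frailty preserves PH in the margins (Hougaard, 1986). Goethals, Janssen and Duchateau (2008) stressed that copula and frailty regression models with the same copula are nevertheless different models.

Several related difficulties are known. A misspecified copula can bias estimates of marginal parameters (Prokhorov and Schmidt, 2009). Observed information can make a score test inconsistent (Freedman, 2007). In multidimensional item response models, a correct answer can lower an ability estimate (Hooker, Finkelman and Schwartzman, 2009). Cohen and Sackrowitz (1998) developed directional multivariate tests with monotonicity properties, and Sampson and Singh (2002) studied monotone scorings of partially ordered categories. Arab, Hadjikyriakou and Oliveira (2026) compared system lifetimes stochastically under Archimedean dependence. To our knowledge, it has not been determined which copula regression models give a score test with a reliable sign.

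We call such models *faithful* and give two classifications. The first covers the bivariate models of Sun and Ding with Box–Cox or logarithmic margins. The second covers every completely monotone generator and every smooth transformation, when faithfulness is required at all cluster sizes. That requirement forces the copula model to be a frailty regression model. For logarithmic margins it leaves only independence and part of the two-parameter family, although no parametric copula is assumed. We also exhibit a reversal under a simple biological mechanism with correct marginal models, and we show how to correct the test. The reduction to monotonicity and the isotonic correction use standard tools. The main new results are Theorems 1–3.

Section 2 sets out the model and the alternatives. Section 3 states the results. Section 4 works through a two-visit example, Section 5 examines the published AMD fit, and Section 6 concludes. All proofs are in the Supplementary Materials at the end.

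## 2. Notation and Likelihood

### 2.1 Copula model with transformation margins

Each of $n$ independent subjects has event times $T_1,\dots,T_d$, with $d=2$ for a bilateral disease. A subject also has covariates $Z_1,\dots,Z_d$ and a genotype $g\in\{0,1,2\}$ with mean $\mu$ and variance $\sigma^2>0$. The marginal model is

$$\mathrm{pr}(T_j>t\mid Z_j,g)=\exp[-G\{\Lambda(t)e^{Z_j^T\beta+g\beta_g}\}].$$

Here $\Lambda$ increases continuously and strictly from $0$ to $\infty$. Throughout, $G$ is three times continuously differentiable on $(0,\infty)$, with $G'>0$, $G(0+)=0$ and $G(\infty)=\infty$. Two standard classes, each with $r>0$, are

$$G(y)=\log(1+ry)/r\quad\text{(logarithmic)},\qquad G(y)=\{(1+y)^r-1\}/r\quad\text{(Box–Cox)}.$$

At $r=1$ they give the proportional odds (PO) model and the PH model, respectively.

The survival copula is Archimedean with completely monotone generator $\psi(s)=Ee^{-sW}$, where $0<W<\infty$ is the frailty. The two-parameter copula has

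$$\psi(s)=(1+s^\alpha)^{-\kappa},\qquad \alpha\in(0,1],\ \kappa\in(0,\infty),\tag{2.1}$$

and Kendall's $\tau=1-2\alpha\kappa/(2\kappa+1)$. The case $\alpha=1$ is the Clayton copula. The Gumbel copula has $\psi(s)=\exp(-s^\alpha)$.

Put $X_j=\log\Lambda(T_j)+Z_j^T\beta$ and $A(x)=\psi^{-1}[\exp\{-G(e^x)\}]$. Under the null hypothesis $\beta_g=0$,

$$\mathrm{pr}(X_1>x_1,\dots,X_d>x_d)=\psi\{A(x_1)+\dots+A(x_d)\}.\tag{2.2}$$

Let $f_d$ be the density of this law. With a genetic effect $\eta=g\beta_g$ the density becomes $f_d(x+\eta\mathbf 1)$, so the score for exactly observed times is

$$\lambda_d(x)=\sum_{j=1}^d\partial\log f_d(x)/\partial x_j .$$

### 2.2 Likelihood and score under general interval censoring

The visit times and covariates place finitely many cut points on each $X_j$ axis. We call the resulting partition $\Pi$ of $\mathbb R^d$ into rectangular cells the *design*. We observe the cell $B$ that contains $X$. Left-, right- and interval-censored observations are all covered.

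We assume that the visit times and covariates are independent of $(X,g)$. The design may be random. It is *fixed* if it is the same for all subjects, as with a common visit schedule and no other covariates.

The likelihood contribution and the score are

$$L(\eta;B)=\int_Bf_d(x+\eta\mathbf 1)\,dx,\qquad \ell(B)=\partial_\eta\log L(\eta;B)\big|_{\eta=0}.$$

For functions of $(\Pi,B)$, write $\langle\phi,u\rangle=E(\phi u)$ and $\|\phi\|^2=E\phi^2$, with expectations under the null. We consider designs with $0<\|\ell\|<\infty$.

Write $B\preceq B'$ if each side of $B$ equals or precedes the corresponding side of $B'$. A function $\phi$ is *monotone* if $\phi(B)\ge\phi(B')$ whenever $B\preceq B'$ within a partition.

### 2.3 Harmful and protective alleles

A *harmful path* is a family of laws $P_\delta$ for $X$, indexed by an interval containing $0$, such that $P_0$ is (2.2) and $P_\delta$ is stochastically nonincreasing in $\delta$. Equivalently, any two of the laws can be coupled so that every event occurs no later under the larger $\delta$.

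We require the induced law of $(\Pi,B)$ to be differentiable in quadratic mean at $\delta=0$, and we denote its score by $u$. For a fixed design this only means that the cell probabilities are differentiable. The regression model itself is stochastically ordered in $\eta$, with score $u=\ell$.

A *local alternative* gives a subject of genotype $g$ the law $P_\delta$ with

$$\delta=\xi(g-g_0)/\sqrt n .$$

Here $g_0$ is any reference value that keeps $\delta$ in the domain of the path. The allele is harmful if $\xi>0$ and protective if $\xi<0$.

## 3. Testing and Inference

### 3.1 Direction of the score test

Let $\phi(\Pi,B)$ be a residual, meaning that $E\phi=0$ and $0<\|\phi\|<\infty$. Let $\hat\phi_i$ be its fitted value for subject $i$, and define

$$Q_n(\phi)=\frac{\sum_i(g_i-\bar g)\hat\phi_i}{\hat\sigma\,(\sum_i\hat\phi_i^2)^{1/2}},$$

where $\hat\sigma^2$ is the sample variance of the genotypes.

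The signed score test is $Q_n(\ell)$. Indeed, the likelihood equation for the scale of $\Lambda$ gives $\sum_i\hat\ell_i=0$, so the numerator is the score for $\beta_g$ at the null fit. Sun and Ding normalize by observed information. Any normalization that is asymptotically equivalent to ours under the null gives the same results.

**Condition 1.** The fitted residuals do not use the genotypes, and $n^{-1}\sum_i(\hat\phi_i-\phi_i)^2\to0$ in probability under the null.

This is only a consistency requirement. Appendix A verifies it for the copula (2.1) on a fixed schedule of two or more visits.

**Proposition 1** (Direction and monotonicity)

(a) *Under Condition 1 and a local alternative with path score $u$,*
$$Q_n(\phi)\to_d N\big(\xi\sigma\langle\phi,u\rangle/\|\phi\|,\ 1\big).$$

(b) *If $\phi$ is monotone, then $\langle\phi,u\rangle\ge0$ for every harmful path. For a fixed design the converse holds.*

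(c) *The score $\ell$ is monotone for every design if and only if $\lambda_d$ is nonincreasing in each coordinate.*

We call the test based on $\phi$ *faithful* if $\langle\phi,u\rangle\ge0$ for every harmful path. We call the model $(\psi,G)$ *faithful at size $d$* if its score test is faithful for every design.

If $\langle\ell,u\rangle<0$, then at any significance level the limiting probability of declaring the harmful allele significantly protective tends to one as $\xi$ grows.

### 3.2 The two-parameter copula

**Theorem 1** (Classification for bivariate data) *Let $d=2$, let the generator be (2.1), and let $G$ be logarithmic or Box–Cox with $r>0$.*

(a) *The model is faithful if and only if*
$$G\text{ is logarithmic},\qquad r\kappa=1,\qquad \alpha\in(0,\tfrac12]\cup\{1\}.\tag{3.1}$$

(b) *If (3.1) fails, the score test is unfaithful for some fixed design with two cut points common to both eyes.*

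(c) *With one cut point common to both eyes, the score test is faithful for all parameter values.*

Thus, for eyes with equal covariates and common visits, reversal is impossible with current status data and appears as soon as there is a second visit.

The theorem also separates two models that share a copula. The gamma frailty PH model, which has $\alpha=1$ and $r=1/\kappa$, is always faithful. The Clayton model with PH margins never is.

The harmful paths behind Theorem 1 need not respect the marginal regression model. The next result shows that correct margins give no protection. Suppose that the allele adds an independent route to progression in each eye. Specifically, replace $T_j$ by $\min(T_j,T_j')$, where $T_1',T_2'$ are independent of each other and of $(T_1,T_2)$, each with cumulative hazard $(e^\delta-1)\Lambda(t)$. The joint survival function becomes

$$S_\delta(t_1,t_2)=S_0(t_1,t_2)\exp[-(e^\delta-1)\{\Lambda(t_1)+\Lambda(t_2)\}],\qquad\delta\ge0.\tag{3.2}$$

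If $G(y)=y$, each eye follows the PH model exactly, with log hazard ratio $\delta$. Only the copula departs from the fitted model.

**Theorem 2** (Reversal with correct margins) *Take the Clayton copula with $\theta=1/\kappa$, PH margins and no other covariates. Let $\rho$ be the null correlation of $\Lambda(T_1)$ and $\Lambda(T_2)$, and let $u$ be the score of the path (3.2). Along any sequence of fixed schedules whose largest gap between visits (starting from time $0$) tends to zero and whose last visit tends to infinity,*

$$\langle\ell,u\rangle\longrightarrow\frac{2(1-\theta^2\rho)}{1+\theta}.$$

*The limit is negative whenever Kendall's $\tau\ge0.4$.*

Section 4 shows that two visits already produce this reversal at $\tau=0.6$.

### 3.3 General Archimedean copulas and transformations

One might hope to avoid reversal by choosing another copula or another transformation. The following theorem identifies all choices that work at every cluster size. It needs no moment, density or support assumption on $W$.

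**Theorem 3** (Characterization of faithful models) *Let $W$ be nondegenerate and let $G$ be as in Section 2.1. The model $(\psi,G)$ is faithful at every size $d\ge2$ if and only if both of the following hold:*

(i) *$\exp\{-G(y)\}=\psi(A_0y^\gamma)$ for some constants $A_0,\gamma>0$;*

(ii) *$\log W$ has a log-concave density.*

Condition (i) says that, given $W$, the event times are independent with cumulative hazards

$$W A_0\Lambda(t)^\gamma\exp\{\gamma(Z_j^T\beta+g\beta_g)\}.$$

This is the shared frailty PH regression model. Condition (ii) excludes the positively dependent Frank, Joe and Ali–Mikhail–Haq copulas for every $G$, because their frailties are integer-valued.

**Corollary 1** (Prescribed margins) *Among Archimedean copulas with completely monotone generators, those giving a model that is faithful at every size are the independence copula and:*

(a) *for logarithmic margins, the copulas (2.1) with $\kappa=1/r$ and $\alpha\in(0,\frac12]\cup\{1\}$;*

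(b) *for PH margins, the Gumbel copulas with $\alpha\le\frac12$.*

The attainable values of Kendall's $\tau$ therefore have gaps. They are $\{0,\frac13\}\cup[\frac23,1)$ under PO and $\{0\}\cup[\frac12,1)$ under PH.

Within the family of Theorem 1, faithfulness for pairs implies faithfulness at every size. For general $G$ no single size suffices, as Appendix C shows.

### 3.4 Isotonic score test

An unfaithful test can be corrected without changing the model. For a fixed design, let $\phi^*$ minimize $\|\ell-\phi\|$ over monotone $\phi$. This is the isotonic regression of the cell scores, weighted by the cell probabilities (Robertson, Wright and Dykstra, 1988). It depends only on the null fit, so a genome-wide scan computes it once.

For comparison, let $m_j$ be the score of the $j$th margin alone. The robust marginal test uses $m=\sum_jm_j$. Its efficacy under the model, and its design effect, are

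$$e_M=\langle m,\ell\rangle^2/\|m\|^2,\qquad D=\|m\|^2\Big/\sum_j\|m_j\|^2\le d .$$

Let $\Phi$ denote the standard normal distribution function.

**Theorem 4** (Optimal correction and its cost) *Consider any model of Section 2.1 and a fixed design, and assume Condition 1 for $\phi^*$.*

(a) *Suppose a sequence of tests declares the allele harmful with asymptotic probability at most $\Phi(-\zeta)$ under every protective local alternative. Then its asymptotic power along the model path, with $\xi>0$ and $g_0=\mu$, is at most $\Phi(\xi\sigma\|\phi^*\|-\zeta)$. The test $Q_n(\phi^*)>\zeta$ meets the constraint and attains the bound.*

(b) *The minimum of $\langle\ell,u\rangle$ over harmful paths with $\|u\|\le1$ is $-(\|\ell\|^2-\|\phi^*\|^2)^{1/2}$.*

(c) *We have $\|\phi^*\|^2/e_M\le D^2$. The ratio is at least $1$ if $f_1$ is log-concave, and its supremum over models and fixed designs is $d^2$.*

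By (b), the information lost in the correction measures exactly how vulnerable the original test is. By (c), a faithful test can improve on the marginal test by at most the square of the design effect.

## 4. Numerical study

We use the Clayton copula with PH margins, $\tau=0.6$ (so $\theta=3$) and 25% right censoring, as in the simulations of Sun and Ding. We omit other covariates and take two visits, at marginal survival probabilities $1/2$ and $1/4$.

Each eye progresses before the first visit (1), between the visits (2), or not by the second visit (3). Table 1 is computed directly from $C(v_1,v_2)=(v_1^{-3}+v_2^{-3}-1)^{-1/3}$, without simulation.

**Table 1.** Cell quantities for two visits. Cells $(i,j)$ and $(j,i)$ have equal entries.

| Cell | Probability | Derivative along (3.2) | Score $\ell$ | Isotonic score $\phi^*$ |
|---|---|---|---|---|
| (1,1) | 0.4055 | 0.1310 | 0.970 | 0.970 |
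| (1,2) | 0.0860 | 0.0599 | −0.242 | 0.074 |
| (2,2) | 0.1214 | −0.1093 | 0.523 | 0.074 |
| (1,3) | 0.0085 | 0.1556 | −3.050 | −1.344 |
| (2,3) | 0.0426 | 0.0494 | −1.003 | −1.344 |
| (3,3) | 0.1989 | −0.5516 | −1.397 | −1.397 |

A patient with one early progression and one healthy eye has score $-3.05$. A patient with two healthy eyes has score $-1.40$. The test therefore regards the first patient as much stronger evidence of protection, because the model explains a long gap between the eyes by a slow disease process. The path (3.2) adds patients of this kind, and $\langle\ell,u\rangle=-0.237$.

**Table 2.** Limiting mean of $Q_n$, divided by $\xi\sigma$. Both alternatives have the same marginal hazard ratio.

| Alternative | Copula score test | Isotonic score test | Marginal test |
|---|---|---|---|
| Copula regression model | 1.03 | 0.98 | 0.90 |
| Added independent hazard | −0.23 | 0.36 | 0.90 |

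The isotonic test restores the correct sign, and it keeps more than half of the copula test's advantage under the model. Against the added hazard, the marginal test is the most powerful of the three.

## 5. Implications for the AMD analysis

Sun and Ding selected PO margins, so $r=1$, and reported $\hat\alpha=0.90$ and $\hat\kappa=1.00$. These values satisfy $r\kappa=1$, but $\hat\alpha$ lies in the excluded interval $(\frac12,1)$. The fitted model is therefore not faithful.

The violation is small. With $z=\{A(x_1)+A(x_2)\}^\alpha$, formula (B.1) below gives

$$\lambda_2=1-\frac{3z}{1+z}+\frac{19z}{1+19z}.$$

This rises from $1$ to $1.383$ on $0<z\le z_0\approx0.092$ and then decreases. Since $s=A(X_1)+A(X_2)$ has survival function $\psi(s)-s\psi'(s)$, the region $z\le z_0$ has probability $0.0148$.

Replacing $\lambda_2$ by its maximum on that region gives a nonincreasing function, and its cell averages are monotone by Lemma A.1. Conditional expectation is a contraction, so for every fixed design

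$$\|\ell\|^2-\|\phi^*\|^2=\|\ell-\phi^*\|^2\le0.0149\times0.384^2<0.0022 .$$

For scale, one exactly observed eye carries information $1/3$ under PO. This calculation uses the reported parameter values and is not a reanalysis. It gives no reason to doubt the published associations, which the marginal test also supported.

## 6. Conclusion and Discussion

A copula-based score test can have the correct null distribution and correct marginal models, and still assign the wrong direction to an allele. Within the two-parameter family with Box–Cox or logarithmic margins, condition (3.1) is exactly what prevents this. Among all completely monotone Archimedean models with dependence, preventing it at every cluster size forces a frailty PH regression with a log-concave log-frailty density. The choice between copula and frailty regression thus affects the reliability of the sign as well as the interpretation of the coefficients.

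Reversal requires the allele to act differently from the fitted regression model. If that model is correct in every genotype group, the limiting mean has the right sign.

Our results concern local alternatives and a genotype that is independent of the visit times and other covariates. Adjusting for a covariate associated with genotype, such as baseline AMD severity, adds projection terms to the score that we have not studied. It also remains open whether Theorem 3 has an analogue for one-factor copulas that are not Archimedean.

## Supplementary Materials

Throughout, let $M_d(s)=E(W^de^{-sW})$, $a_j=A(x_j)$ and $s=\sum_ja_j$. Then

$$f_d(x)=M_d(s)\prod_jA'(x_j),$$

which is positive and continuous.

### Appendix A. Proof of Proposition 1

We use the following result of Karlin and Rinott (1980). If densities $p,q$ on $\mathbb R^k$ satisfy $p(x)q(y)\le p(x\wedge y)q(x\vee y)$ for all $x,y$, then $p$ is stochastically smaller than $q$.

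**Lemma A.1.** *If $\chi$ is nonincreasing and $\chi(X)$ is integrable, then $B\mapsto E\{\chi(X)\mid X\in B\}$ is monotone. Moreover, the conditional law of the other coordinates given $X_j=x$ is stochastically increasing in $x$.*

*Proof.* The Laplace transform $M_d$ is log-convex. Passing from $(x,y)$ to $(x\wedge y,x\vee y)$ spreads the two values of $s$ and preserves their sum. Hence

$$f_d(x)f_d(y)\le f_d(x\wedge y)f_d(x\vee y).$$

If $x\in B$, $y\in B'$ and $B\preceq B'$, then $x\wedge y\in B$ and $x\vee y\in B'$. The cited result applies to the conditional densities on $B$ and $B'$, which proves the first claim. It also applies to the conditional densities given two ordered values of $X_j$, which proves the second. ∎

*Part (a).* Under the null, the genotypes are independent of all other data. Given those data, $n^{-1/2}\sum_i(g_i-\bar g)(\hat\phi_i-\phi_i)$ has mean zero and variance at most $\sigma^2n^{-1}\sum_i(\hat\phi_i-\phi_i)^2$. Condition 1 and $E\phi=0$ therefore give

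$$Q_n(\phi)=\frac{1}{\sigma\|\phi\|\sqrt n}\sum_i(g_i-\mu)\phi_i+o_p(1).$$

The local alternative has score $\xi(g-g_0)u$, whose covariance with $(g-\mu)\phi$ is $\xi\sigma^2\langle\phi,u\rangle$. Local asymptotic normality and Le Cam's third lemma (van der Vaart, 1998, Chapters 6 and 7) give the claim.

*Part (b).* If $\phi$ is bounded and monotone, its expectation is nondecreasing along a harmful path. The derivative of that expectation at $0$ is $\langle\phi,u\rangle$, which is thus nonnegative. Truncation preserves monotonicity and extends this to square-integrable $\phi$.

Now fix the design and take $B\preceq B'$. Choose compact cubes $J\subset B$ and $J'=J+v\subset B'$ with $v\ge0$. For small $\delta$ of either sign,

$$f_d+\delta(1_J-1_{J'})/|J|$$

is a density. These densities form a harmful path with score

$$u_{BB'}=1_B/\mathrm{pr}(B)-1_{B'}/\mathrm{pr}(B').$$

Since $\langle\phi,u_{BB'}\rangle=\phi(B)-\phi(B')$, the converse follows.

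Nonnegative combinations of these perturbations are also harmful paths. Farkas' lemma then gives a fact needed in Appendix E:

**(F)** *For a fixed design, if $\langle\phi,u\rangle\ge0$ for all monotone $\phi$, including constants, then $u$ is the score of a harmful path defined on both sides of $0$.*

*Part (c).* Suppose $\lambda_d$ is nonincreasing. For $\eta>0$, the ratio

$$\frac{f_d(x+\eta\mathbf 1)}{f_d(x)}=\exp\int_0^\eta\lambda_d(x+t\mathbf 1)\,dt$$

is nonincreasing and has mean one. By Lemma A.1, $L(\eta;B)/L(0;B)$ is monotone. Differentiating at $\eta=0$ shows that $\ell$ is monotone.

Conversely, on a bounded cell $\ell(B)$ is the $f_d$-weighted average of the continuous function $\lambda_d$. Given $x\le x'$, take cut points $x_j\pm\epsilon$ and $x_j'\pm\epsilon$ and let $\epsilon\to0$. This gives $\lambda_d(x)\ge\lambda_d(x')$. ∎

*Verification of Condition 1.* Consider the copula (2.1), a known $G$, and a fixed design with at least two cut points common to both eyes. The residuals $\ell$, $m$ and $\phi^*$ are continuous in the cut points and $(\alpha,\kappa)$. The data are multinomial, so maximum likelihood over a compact parameter set containing the truth is consistent once these parameters are identified.

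The margins identify the cut points. For two of them, $x_1<x_2$, put

$$y_i=-\log\mathrm{pr}(X_1>x_i),\qquad b_i=-\log\mathrm{pr}(X_1>x_i,X_2>x_i).$$

Then $k=1/\kappa$ satisfies $e^{kb_i}-1=2^\alpha(e^{ky_i}-1)$ for $i=1,2$. Hence $k$ is a zero of

$$(e^{kb_1}-1)(e^{ky_2}-1)-(e^{kb_2}-1)(e^{ky_1}-1).$$

We have $y_1<\min(b_1,y_2)$ and $\max(b_1,y_2)<b_2$. Also $b_1-y_1<b_2-y_2$, by the first ratio in the last step of Appendix B. In increasing order of exponent, the six terms of this exponential sum thus have signs $+,-,-,+,+,-$. Descartes' rule allows at most three real zeros, counted with multiplicity, and $k=0$ is at least a double zero. So $\kappa$ is unique, and then so is $\alpha$. The boundary value $\alpha=1$ is included.

### Appendix B. Proof of Theorem 1

Put $\gamma=1/\alpha$, $c=2^\alpha$ and $p(x)=\exp\{G(e^x)/\kappa\}-1$. At cut points with $p$-values $p$ and $q$, the joint survival probability is $(1+z)^{-\kappa}$, where $z=(p^\gamma+q^\gamma)^\alpha$.

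A shift in $\eta$ moves $p$ at speed

$$v(p)=dp/dx=(1+p)e^xG'(e^x)/\kappa .$$

In both classes, $v(p)/p\to1$ as $p\to0$. For Box–Cox transformations, $v(p)/p\to\infty$ as $p\to\infty$. For logarithmic ones, with $\omega=r\kappa$,

$$v(p)=(1+p)\{1-(1+p)^{-\omega}\}/\omega .$$

Write $\ell_{ij}$ for the score of cell $(i,j)$. For a union of cells $E$, let $\ell(E)=\partial_\eta\log\mathrm{pr}(E)$ at $\eta=0$. This is the probability-weighted average of the scores of its cells.

*Sufficiency.* If $\omega=1$, then $p=re^x$ and $A'=\gamma A$. Direct differentiation, with $z=s^\alpha$, gives

$$s^2\psi''(s)=\alpha\kappa z(1+z)^{-\kappa-2}\{1-\alpha+(1+\alpha\kappa)z\}.$$

A common shift multiplies $z$ by $e^\eta$ and leaves $a_1a_2/s^2$ unchanged. Therefore

$$\lambda_2=1-\frac{(\kappa+2)z}{1+z}+\frac{(1+\alpha\kappa)z}{1-\alpha+(1+\alpha\kappa)z}.\tag{B.1}$$

For $\alpha=1$ this decreases in $z$. For $\alpha<1$, put $b=(1+\alpha\kappa)/(1-\alpha)>1$. Then

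$$\frac{d\lambda_2}{dz}=\frac b{(1+bz)^2}-\frac{\kappa+2}{(1+z)^2}\le\frac{b-\kappa-2}{(1+z)^2},$$

and $b\le\kappa+2$ exactly when $\alpha\le1/2$. Since $z$ increases in each coordinate, Proposition 1 shows that (3.1) is sufficient.

*Necessity and part (b).* By Proposition 1(b), it suffices to find two common cut points $x_1<x_2$, with $p$-values $p<q$, for which the scores are not monotone. There are three cases.

**Case 1: Box–Cox, or logarithmic with $\omega<1$.** Here $\lim_{q\to\infty}v(q)/q\in(1,\infty]$. Fix $p$ so small that $v(p)/p$ is below this limit. Cell $(1,3)$ has probability

$$\pi_{13}=\int_0^{p^\gamma}|\psi'(q^\gamma+t)|\,dt .$$

Since $s\psi''(s)/|\psi'(s)|\to1+\alpha\kappa$ as $s\to\infty$, we obtain, as $q\to\infty$,

$$p\,\partial_p\log\pi_{13}\to\gamma,\qquad q\,\partial_q\log\pi_{13}\to-(\gamma+\kappa).$$

Cell $(3,3)$ has probability $\pi_{33}=(1+cq)^{-\kappa}$, so $q\,\partial_q\log\pi_{33}\to-\kappa$. It follows that

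$$\ell_{13}-\ell_{33}=\{\gamma+o(1)\}\frac{v(p)}p-\{\gamma+o(1)\}\frac{v(q)}q .$$

This is negative for large $q$, contrary to monotonicity.

**Case 2: logarithmic with $\omega>1$.** Take $q=2p$ and let $p\to\infty$. For $k=1,2$ put $E_k=\{X_2>x_k\}$. Then

$$\ell(E_k)=-\frac{1-(1+kp)^{-\omega}}r,\qquad \ell_{33}=\ell(E_2)\Big(1+\frac{c-1}{1+2cp}\Big).$$

Consequently,

$$\ell(E_1)-\ell(E_2)=O(p^{-\omega}),\qquad \ell(E_2)-\ell_{33}\sim\frac{c-1}{2crp}.\tag{B.2}$$

Define $\Delta_k=\mathrm{pr}(X_1>x_k\mid E_2)-\mathrm{pr}(X_1>x_k\mid E_1)$. From the joint survival function,

$$\Delta_k\to\{1+(k/2)^\gamma\}^{-\alpha\kappa}-(1+k^\gamma)^{-\alpha\kappa}>0 .$$

Suppose the scores are monotone. Replacing each $\ell_{i2}$ by $\ell_{i3}$ can only lower the average $\ell(E_1)$. Summation by parts then gives, for large $p$,

$$\begin{aligned}\ell(E_1)-\ell(E_2)&\ge\Delta_1(\ell_{13}-\ell_{23})+\Delta_2(\ell_{23}-\ell_{33})\\&\ge\min(\Delta_1,\Delta_2)\,\{\ell(E_2)-\ell_{33}\},\end{aligned}$$

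where the last step uses $\ell_{13}\ge\ell(E_2)$. This contradicts (B.2), because $\omega>1$.

**Case 3: logarithmic with $\omega=1$ and $1/2<\alpha<1$.** Now $v(p)=p$ and $\sqrt2<c<2$. The probability that both events precede a cut point with $p$-value $p$ is

$$F(p)=1-2(1+p)^{-\kappa}+(1+cp)^{-\kappa}.$$

The score of this event is

$$\frac{pF'(p)}{F(p)}=1+\frac{(\kappa+1)(c^2-2)}{2(2-c)}\,p+O(p^2).$$

The linear coefficient is positive. For small $p$ and $q=2p$, the score $\ell_{11}$ is therefore smaller than the average score of the four cells with $i,j\le2$. Monotonicity would make it the largest of them.

*Part (c).* With one common cut point, the cell probabilities satisfy

$$\frac{\pi_{12}+\pi_{22}}{\pi_{22}}=\Big(\frac{1+cp}{1+p}\Big)^\kappa,\qquad \frac{\pi_{11}+2\pi_{12}}{\pi_{11}+\pi_{12}}=\frac{1-(1+cp)^{-\kappa}}{1-(1+p)^{-\kappa}} .$$

The first ratio strictly increases in $p$. In the second, the numerator and denominator vanish at $0$, and the ratio of their derivatives, $c\{(1+p)/(1+cp)\}^{\kappa+1}$, decreases. Hence the second ratio decreases. Both $\pi_{12}/\pi_{22}$ and $\pi_{11}/\pi_{12}$ therefore increase with $p$, so $\ell_{11}\ge\ell_{12}=\ell_{21}\ge\ell_{22}$. ∎

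### Appendix C. Proofs of Theorem 3 and Corollary 1

Define $V$ by $A'(x)=V\{A(x)\}$. It is positive and twice continuously differentiable on $(0,\infty)$. Condition (i) is equivalent to $V(a)=\gamma a$.

Put $h_d=M_{d+1}/M_d=-(\log M_d)'$, so that $h_d'\le0$. Then

$$\lambda_d=\sum_jV'(a_j)-h_d(s)\sum_jV(a_j).$$

By Proposition 1 and symmetry, the model is faithful at size $d$ if and only if

$$V''(a_1)-V'(a_1)h_d(s)-h_d'(s)\sum_jV(a_j)\le0\quad\text{for all }a_1,\dots,a_d>0.\tag{C.1}$$

In Steps 1–3 we assume (C.1) for all $d$.

**Step 1: a large-cluster limit.** Fix $a>0$ and positive numbers $c_1,\dots,c_k$ with average $1$. Let $N$ be a multiple of $k$ and let $d=N+1$. Set $a_1=a$, and give each of the values $bc_1,\dots,bc_k$ to $N/k$ of the other coordinates, where $b>0$. Then $s=a+Nb$. Define

$$K_N(b)=N^{-1}\log M_{N+1}(a+Nb),\qquad \bar V(b)=k^{-1}\sum_iV(bc_i).$$

We have $K_N'=-h_d(s)$ and $K_N''=-Nh_d'(s)\ge0$. Dropping the nonnegative term $-h_d'(s)V(a)$ from (C.1) yields

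$$V''(a)+V'(a)K_N'(b)+\bar V(b)K_N''(b)\le0.\tag{C.2}$$

Now $\exp K_N(b)$ is the $L^N$ norm of $we^{-bw}$ under the finite measure $we^{-aw}\,\mathrm{pr}(W\in dw)$. Let $\mathcal S$ be the support of $W$ in $(0,\infty)$. Then

$$K_N(b)\to K(b)=\max_{w\in\mathcal S}(\log w-bw).$$

The $K_N$ are convex and converge pointwise, so the $K_N'$ are locally uniformly bounded. By (C.2), so are the $K_N''$. The Arzelà–Ascoli theorem shows that $K$ is continuously differentiable and that $K_N'\to K'$ locally uniformly.

**Step 2: the support has no gaps.** Suppose that $w_1<w_2$ belong to $\mathcal S$ and that no point between them does. At $b=\log(w_2/w_1)/(w_2-w_1)$, both points maximize $\log w-bw$ over $\mathcal S$. Both $-w_1$ and $-w_2$ are then subgradients of $K$ at $b$, contradicting differentiability.

Hence $\mathcal S$ is an interval. Since $W$ is nondegenerate, we may fix an interior point $w$. For $b$ near $1/w$ we have $K(b)=-\log b-1$.

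Divide (C.2) by $\bar V(b)$ and average over $b\in[1/w,1/w+\epsilon]$. Letting $N\to\infty$ and then $\epsilon\to0$ gives

$$w^2\,\frac1k\sum_iV(c_i/w)\le wV'(a)-V''(a).\tag{C.3}$$

This holds for every $a>0$ and every finite list of positive $c_i$ with average $1$.

**Step 3: $V$ is linear.** Put

$$\gamma=w^{-1}\inf_{a>0}\{wV'(a)-V''(a)\}.$$

By (C.3), $\gamma\ge wV(1/w)>0$. We bound $V$ between two lines through the point $(1/w,\gamma/w)$.

For the upper line, let $b_1<1/w<b_2$ and choose $\pi$ with $\pi b_1+(1-\pi)b_2=1/w$. Inequality (C.3) gives

$$\pi V(b_1)+(1-\pi)V(b_2)\le\gamma/w$$

when $\pi$ is rational, and by continuity in all cases. Equivalently,

$$\frac{V(b_2)-\gamma/w}{b_2-1/w}\le\frac{\gamma/w-V(b_1)}{1/w-b_1}.$$

Choose a slope between the supremum of the left side and the infimum of the right side. The affine function $U$ with this slope and with $U(1/w)=\gamma/w$ satisfies $V\le U$ on $(0,\infty)$.

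For the lower line, the definition of $\gamma$ gives

$$\frac d{da}\big[e^{-wa}\{V'(a)-\gamma\}\big]=e^{-wa}\{V''(a)-wV'(a)+w\gamma\}\le0.$$

If the bracket were negative at some point, then $V'(a)\le\gamma-\epsilon e^{wa}$ beyond that point, for some $\epsilon>0$. This would eventually make $V$ negative. Hence $V'\ge\gamma$ everywhere, and positivity of $V$ gives $V(a)\ge\gamma a$.

We now have $\gamma a\le V(a)\le U(a)$. The nonnegative affine function $U(a)-\gamma a$ vanishes at the interior point $1/w$, so it vanishes identically. Thus $V(a)=\gamma a$, which is (i).

**Step 4: the frailty law.** Assume (i). Then $\lambda_d=\gamma\{d-sh_d(s)\}$.

The sum $\sum_jA(X_j)$ has the law of $\Gamma_d/W$, where $\Gamma_d$ is a standard gamma variable of shape $d$, independent of $W$. The density of its logarithm at $\log s$ is $s^dM_d(s)/(d-1)!$, whose logarithmic derivative with respect to $\log s$ is $d-sh_d(s)$. The model is therefore faithful at size $d$ exactly when $\log\Gamma_d-\log W$ has a log-concave density.

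Laws on the line with log-concave densities are closed under convolution and under nondegenerate weak limits (Ibragimov, 1956). Since $\log\Gamma_d$ has a log-concave density, (ii) gives faithfulness for every $d$. Conversely, $\log(\Gamma_d/d)\to0$ in probability, so faithfulness for every $d$ gives (ii). ∎

*Proof of Corollary 1.* Under independence, $\lambda_d=\sum_j(\log f_1)'(x_j)$. This is nonincreasing because $f_1$ is log-concave for logarithmic and PH margins.

Otherwise, after rescaling $W$, condition (i) reads $\psi(s)=(1+s^\alpha)^{-1/r}$ or $\psi(s)=\exp(-s^\alpha)$, with $\alpha=1/\gamma$. Convexity of $\psi$ near $0$ forces $\alpha\le1$. In the first case, Theorem 1 excludes $1/2<\alpha<1$. In the second, $\alpha=1$ is independence, and for $\alpha<1$

$$\lambda_2=1-z+\frac{\alpha z}{1-\alpha+\alpha z},\qquad z=s^\alpha .$$

This increases near $z=0$ when $\alpha>1/2$.

For sufficiency, let $Y_\alpha$ be positive stable with Laplace transform $\exp(-s^\alpha)$, and set $Y_1=1$. The two frailties are $\Gamma_{1/r}^{1/\alpha}Y_\alpha$, with independent factors, and $Y_\alpha$. Simon (2011) proved that, for $0<\alpha<1$, $\log Y_\alpha$ has a log-concave density if and only if $\alpha\le1/2$. The logarithm of a gamma variable always has a log-concave density. Hence (ii) holds in all the listed cases. ∎

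*No single size suffices.* Fix $d$ and take $\psi(s)=(1+s)^{-\kappa}$, so that $h_d(s)=(\kappa+d)/(1+s)$. Define $G$ through a solution of $A'=V(A)$, where

$$V(a)=a+\frac a{d(1+a)} .$$

Then $V''<0$, $V'\ge1$ and $\sum_jV(a_j)\le1+s$. These three inequalities give (C.1). The model is faithful at size $d$, yet it violates (i).

### Appendix D. Proof of Theorem 2

Change the time scale so that $\Lambda(t)=t$. Put $y_j=e^{\theta t_j}$ and $H=y_1+y_2-1$. The null survival function is $S_0=H^{-\kappa}$, with density $f=(1+\theta)y_1y_2H^{-\kappa-2}$. The exact-data score of the model is

$$\lambda_2=2+\log y_1+\log y_2-(\kappa+2)\frac{y_1\log y_1+y_2\log y_2}H .$$

The derivative at $\delta=0$ of the density of (3.2) is

$$\tilde uf=-(t_1+t_2)f-\partial_1S_0-\partial_2S_0,\qquad \tilde u=-(t_1+t_2)+\frac{H/y_1+H/y_2}{1+\theta}.$$

For any schedule, $\ell=E(\lambda_2\mid B)$ and $u=E(\tilde u\mid B)$, so $\langle\ell,u\rangle=E(\ell\tilde u)$.

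*Passage to the limit.* The function $|\lambda_2|$ is bounded by a constant multiple of $1+t_1+t_2$, so it has all moments. As the schedules become finer and longer, $\ell\to\lambda_2$ almost surely by continuity. By Jensen's inequality the $\ell$ are bounded in every $L^k$, so they converge in every $L^k$.

We may represent $y_j=1+E_j/W$, where $E_1,E_2$ are standard exponential, $W$ is gamma with shape $\kappa$, and all three are independent. Then $H/y_2=1+E_1/(W+E_2)$ has finite moments of all positive orders below $1+\kappa$, and so does $\tilde u$. Hölder's inequality gives $\langle\ell,u\rangle\to E(\lambda_2\tilde u)$.

*Evaluation.* Since $E(T_j\lambda_2)=\partial_\eta e^{-\eta}|_{\eta=0}=-1$, symmetry gives

$$E(\lambda_2\tilde u)=2+2\int\lambda_2\,d\nu,\qquad d\nu=-\partial_1S_0\,dt_1dt_2=\kappa^2H^{-\kappa-1}\,\frac{dy_1dy_2}{y_2}.$$

The measure $\nu$ is a probability measure under which $t_2$ is standard exponential. Also,

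$$\int t_1\,d\nu=\iint S_0\,dt_1dt_2=E(T_1T_2)=1+\rho .$$

Thus $\int\log y_2\,d\nu=\theta$ and $\int\log y_1\,d\nu=\theta(1+\rho)$. Integrating in $y_1$, directly in the first case and by parts in the second, gives

$$\int\frac{y_2\log y_2}H\,d\nu=\frac1{\kappa+1},\qquad \int\frac{y_1\log y_1}H\,d\nu=\frac{1+\theta(1+\rho)}{\kappa+1}.$$

Combining these four integrals,

$$\int\lambda_2\,d\nu=\theta-\frac{2+\theta(1+\rho)}{\kappa+1}=-\frac{\theta(1+\theta\rho)}{1+\theta},$$

which gives the stated limit.

*Sign.* The Clayton copula increases pointwise with $\theta$, so $\rho=\iint S_0-1$ increases with $\theta$. At $\theta=1$,

$$1+\rho=\int_0^1\!\!\int_0^1\frac{dv_1dv_2}{1-(1-v_1)(1-v_2)}=\frac{\pi^2}6 .$$

Finally, $\tau=\theta/(\theta+2)\ge0.4$ means $\theta\ge4/3$. In that range $\theta^2\rho\ge\frac{16}9(\pi^2/6-1)>1$. ∎

### Appendix E. Proof of Theorem 4

The monotone functions form a closed convex cone containing all constants. Its projection therefore satisfies

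$$E\phi^*=0,\qquad\langle\phi^*,\ell\rangle=\|\phi^*\|^2,\qquad\langle\phi,\phi^*-\ell\rangle\ge0\quad\text{for all monotone }\phi.\tag{E.1}$$

For a cut point $x$ on axis $j$, the indicator of $\{X_j\le x\}$ is monotone and has inner product $f_1(x)>0$ with $\ell$. Hence $\phi^*\ne0$. By (E.1) and fact (F), $u^*=\phi^*-\ell$ is the score of a two-sided harmful path.

*Part (a).* Proposition 1 and (E.1) give the claims about $Q_n(\phi^*)$.

For the bound, follow the path with score $u^*$, using parameter $-\xi$ and $g_0=\mu$. This protective alternative has score $\xi(g-\mu)(\ell-\phi^*)$. The model alternative has score $\xi(g-\mu)\ell$. The two scores differ by a function of norm $\Delta=\xi\sigma\|\phi^*\|$.

By local asymptotic normality, the log-likelihood ratio of the model alternative to the protective one converges to $N(-\Delta^2/2,\Delta^2)$ under the latter. The Neyman–Pearson lemma then bounds the asymptotic power by $\Phi(\Delta-\zeta)$.

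*Part (b).* For a harmful path with $\|u\|\le1$,

$$\langle\ell,u\rangle=\langle\phi^*,u\rangle-\langle u^*,u\rangle\ge-\|u^*\| .$$

Equality holds at $u=u^*/\|u^*\|$, or at $u=0$ if $u^*=0$. By (E.1), $\|u^*\|^2=\|\ell\|^2-\|\phi^*\|^2$.

*Part (c).* We first show that $\langle\phi,\ell\rangle\le\langle\phi,m\rangle$ for every monotone $\phi$.

Let $x_{jk}$ separate intervals $k$ and $k+1$ on axis $j$. Let $\phi_{jk}$ be $\phi$ with its $j$th interval set to $k$, viewed as a nonincreasing function of the other coordinates. Let $\bar\phi_{jk}$ be the mean of $\phi$ given that $X_j$ lies in interval $k$. Differentiating the joint and marginal cell probabilities with respect to the cut points gives

$$\langle\phi,\ell\rangle=\sum_{j,k}f_1(x_{jk})\,E(\phi_{jk}-\phi_{j,k+1}\mid X_j=x_{jk}),$$

$$\langle\phi,m\rangle=\sum_{j,k}f_1(x_{jk})\,(\bar\phi_{jk}-\bar\phi_{j,k+1}).$$

The point $x_{jk}$ is the upper end of interval $k$ and the lower end of interval $k+1$. Lemma A.1 therefore yields

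$$E(\phi_{jk}\mid X_j=x_{jk})\le\bar\phi_{jk},\qquad E(\phi_{j,k+1}\mid X_j=x_{jk})\ge\bar\phi_{j,k+1},$$

and the inequality follows.

Taking $\phi=\phi^*$ and using (E.1) gives $\|\phi^*\|\le\|m\|$. Since $m_j$ is the conditional mean of $\ell$ given the $j$th interval, $\langle m,\ell\rangle=\sum_j\|m_j\|^2$. Thus $\|m\|^2=D^2e_M$, which proves the upper bound.

By (E.1), every nonzero monotone $\phi$ satisfies $\langle\phi,\ell\rangle/\|\phi\|\le\|\phi^*\|$. If $f_1$ is log-concave, then $m$ is monotone, and so $e_M\le\|\phi^*\|^2$.

For the supremum, let $W$ equal $1$ or $N$ with equal probabilities. Take one common cut point $x$ with $A(x)=a=N^{-1/2}$. As $N\to\infty$,

$$\psi(ka)\to\tfrac12,\qquad \psi'(ka)\to-\tfrac12\qquad(k=1,\dots,d).$$

The pairwise correlations of the event indicators tend to one. Hence $D\to d$ and $e_M\sim\|m_1\|^2$.

Let $\phi$ be the centered indicator that at least one event precedes the cut point. It is monotone, and

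$$\frac{\langle\phi,\ell\rangle^2}{\|\phi\|^2\,\|m_1\|^2}=\frac{d^2\psi'(da)^2}{\psi'(a)^2}\cdot\frac{\psi(a)\{1-\psi(a)\}}{\psi(da)\{1-\psi(da)\}}\longrightarrow d^2 .$$

Therefore $\|\phi^*\|^2/e_M\to d^2$. ∎
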